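\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf The limits of reconciling Bayesian and Neymanian causal inference for $2^K$ factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized factorial design with a binary outcome, finite-population effects can be inferred by bounding their unidentifiable sampling variances, or by imputing the missing potential outcomes from a Bayesian model. For a single effect, a suitable prior makes the two approaches agree. We ask whether one prior can be valid under randomization for several effects. We first characterize all regular large-sample limits of the posterior, over all exchangeable priors. It follows that, at almost every vector of arm risks, a regular posterior centered at the observed proportions gives valid intervals for at most one factorial effect. Without any regularity, the posterior variances of two effects can be conservative near such a vector only if the prior gives a neighborhood of it probability at most $\exp(-c\sqrt N)$, where $N$ is the number of units. Among less dogmatic priors, the best worst-case error rate of level-$\alpha$ credible limits for $L$ effects, taken one at a time, is $(L+o(1))\alpha$ as $\alpha\to0$. The order $\sqrt N$ is sharp: we construct priors at this threshold that are valid for all effects, and priors just beyond it that reproduce all the sharp Neymanian intervals. In $2^2$ designs the variance obstruction extends to arbitrary bounded outcomes.
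\end{abstract}

\section{Introduction}

A factorial design lets one trial answer several questions, because the same units serve to estimate every main effect and interaction. This economy has made such designs common in medical research, where the primary end point is often binary. \cite{Dasgupta2015} placed them in the potential outcomes framework, with effects defined for the units actually enrolled.

The sampling variance of an estimated effect depends on the association among the potential outcomes, which are never observed together. The Neymanian response is to use the largest variance compatible with the marginal distributions. This was carried out for two arms by \cite{Robins1988}, \cite{Aronow2014} and \cite{Ding2016}, and for factorial designs with binary outcomes by \cite{Lu2019a,Lu2019b}. The Bayesian response \citep{Rubin1978} is to model all potential outcomes jointly and impute the missing ones. It yields one posterior distribution for all estimands, and one hopes that this posterior is also valid over repeated randomizations \citep{Rubin1984}.

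\cite{Lu2019a} proposed finding a Bayesian counterpart of his sharpened analysis. Models have since been developed by \cite{Lu2019c} and \cite{Sanki2026}, following the two-arm work of \cite{Ding2016}. These papers observe that imputation under independence can under-cover, and they recommend varying the association in a sensitivity analysis. They leave open whether a better prior would remove the problem. For one effect it does: impute from the association that maximizes the variance. A factorial design, however, is run for the sake of several effects.

We show that the reconciliation breaks down as soon as there are two. Theorem~\ref{thm:limits} identifies every regular limit that a posterior can have, and implies that a centered one is valid for at most one effect. Theorem~\ref{thm:main} treats arbitrary exchangeable priors, which may change with $N$. Validity requires a prior probability of at most $\exp(-c\sqrt N)$ for the very region in which it holds. Otherwise, at small levels, the error rate of some \emph{marginal} credible limit is inflated by the full Bonferroni factor. Theorem~\ref{thm:attain} shows that the order $\sqrt N$ and the Bonferroni factor are both exact. Its valid priors bias all arm risks by a common amount, which cancels from every contrast, and use that bias to turn uncertainty about the association into extra posterior variance.

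Several ideas that we use have precedents. That the prior for an unidentified parameter survives in the posterior is well known \citep{Moon2012}, and part (ii) of Theorem~\ref{thm:limits} is a result of that type. It does not settle our question, since priors may depend on $N$ and the finite-population likelihood does involve the association \citep{Chen2026}. Our lower bound uses bets against the posterior, in the tradition of \cite{Buehler1959} and \cite{Stone1976}, localized by exponential weights as in \cite{Agmon1982}. In the opposite direction, \cite{Muller2016} showed under mild conditions that some prior turns a given family of credible sets into confidence sets. Their result concerns one family of sets, whereas our difficulty comes from having several.

Section~\ref{sec:review} reviews the two modes of inference. Section~\ref{sec:main} presents the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

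\section{Causal inference for $2^K$ factorial designs with binary outcomes}\label{sec:review}

\subsection{$2^K$ factorial designs}

Fix $K\ge2$ two-level factors, giving $J=2^K$ arms. The model matrix has orthogonal columns $\mathbf 1,h_1,\dots,h_{J-1}\in\{-1,1\}^J$. For $K=2$,
\[
h_1=(-1,-1,1,1)^\top,\quad h_2=(-1,1,-1,1)^\top,\quad h_3=(1,-1,-1,1)^\top .
\]
Unit $i=1,\dots,N$ has potential outcomes $Y_i\in\{0,1\}^J$. The \emph{table} $D=(D_y)$ counts the units with $Y_i=y$, so that $Q_D=D/N$ is a distribution on $\{0,1\}^J$. Its mean $p=p(D)$ is the vector of arm risks, which we also call its \emph{margins}. The factorial effects are $\tau_l=h_l^\top p$. We omit the customary multiplier $2^{1-K}$, which affects none of the results.

\subsection{Randomization-based inference}

A completely randomized design assigns $n_j$ units to arm $j$, with $n_j/N\to\pi_j\in(0,1)$. Let $X_j$ be the number of observed ones in arm $j$, and put $\hat p_j=X_j/n_j$ and $\hat\tau_l=h_l^\top\hat p$. We write $P_D$, $\E_D$ and $\Var_D$ for the randomization distribution and its moments.

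Let $\cQ(p)$ be the set of distributions on $\{0,1\}^J$ with margins $p$. For $Q\in\cQ(p)$ with covariance matrix $\Sigma(Q)$, define
\[
\Lambda(p)=\mathrm{diag}\{p_j(1-p_j)/\pi_j\},\qquad V(Q)=\Lambda(p)-\Sigma(Q),\qquad v_l(Q)=h_l^\top V(Q)h_l .
\]
We use three standard facts. First, $N\Var_D(\hat\tau_l)=v_l(Q_D)+o(1)$ uniformly in $D$ \citep{Dasgupta2015}. Second, if $Q_{D_N}\to Q$, then $\sqrt N\{\hat p-p(D_N)\}$ converges in law to $\No(0,V(Q))$ \citep{Li2017}. Third, $P_D(|\hat p_j-p_j|\ge t)\le2\exp(-2n_jt^2)$ \citep{Hoeffding1963}.

Sharp Neymanian inference replaces $v_l(Q_D)$ by an estimate of
\[
\bar v_l(p)=\max_{Q\in\cQ(p)}v_l(Q).
\]
We write $\bar\Phi=1-\Phi$ for the standard Normal tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$.

\subsection{Finite-population Bayesian inference}

A \emph{prior} $\Pi_N$ is any distribution on tables, or equivalently any exchangeable law for $(Y_1,\dots,Y_N)$. By exchangeability, the posterior depends on the data only through $X=(X_1,\dots,X_J)$, and is proportional to $\Pi_N(D)P_D(X)$. For values of $X$ with prior predictive probability zero, it may be defined arbitrarily.

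The main examples are \emph{hierarchical priors} \citep{Rubin1978}, which draw a distribution $Q$ from a law $\nu_N$ and then draw the $Y_i$ independently from $Q$. We write $\mu$ for the margins of this $Q$, to distinguish them from the margins $p$ of the table. The prior is \emph{fixed} if $\nu_N=\nu$ does not depend on $N$.

For $0<\alpha<1/2$, the upper credible limit is
\[
U_l=\min\{t:\Pi_N(\tau_l\le t\mid X)\ge1-\alpha\},
\]
so that $\Pi_N(\tau_l\ge U_l\mid X)\ge\alpha$. Its error rate is $P_D(\tau_l>U_l)$. Lower limits are handled symmetrically.

\section{Calibrating one posterior to several factorial effects}\label{sec:main}

\subsection{Background}

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, and let $g(t)=\langle t\rangle(1-\langle t\rangle)$. An integer-valued variable with mean $t$ has variance at least $g(t)$, with equality when it is confined to two consecutive integers. Hence
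\begin{equation}\label{eq:bound}
\bar v_l(p)=\sum_{j=1}^J\frac{p_j(1-p_j)}{\pi_j}-g(h_l^\top p),
\end{equation}
which for $|h_l^\top p|\le1$ is the bound of \cite{Lu2019a,Lu2019b}.

Systematic sampling \citep{Madow1949} shows that \eqref{eq:bound} is attained. Lay $J$ arcs end to end around a circle of length one, the $j$th having length $p_j$ if $h_{lj}=1$ and $1-p_j$ otherwise. Draw a uniform point. Let $y_j$ indicate that arc $j$ covers the point if $h_{lj}=1$, and that it does not otherwise. Then $h_l^\top y+J/2$ is the number of covering arcs, which is confined to two consecutive integers. Call the law of $y$ $Q_l^*(p)$. It is continuous in $p$.

Our starting point is that the bounds for different effects cannot be attained together.

\begin{lemma}\label{lem:gap}
For $l\ne k$, let $a_\pm=(h_l\pm h_k)/2$. Then
\[
\min_{Q\in\cQ(p)}\big[\{\bar v_l(p)-v_l(Q)\}+\{\bar v_k(p)-v_k(Q)\}\big]
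=2\min\{\langle a_+^\top p\rangle,\langle a_-^\top p\rangle\}.
\]
\end{lemma}

Call $p\in(0,1)^J$ \emph{generic} if this minimum is positive for all $l\ne k$ and the numbers $p_j(1-p_j)$ are not all equal. Generic margins form an open set of full Lebesgue measure. In a $2^2$ design, the condition says simply that the four arm risks are distinct.

\subsection{All regular limits of the posterior}

We say that a sequence of priors is \emph{regular} at $p^0$, with limit $\lambda$, if the following holds along every sequence of data sets with $\hat p=p^0+O(N^{-1/2})$: the data eventually have positive prior predictive probability, and the posterior law of $\sqrt N(p-\hat p)$ converges weakly to the same probability law $\lambda$. This is a Bernstein--von Mises property, except that $\lambda$ need not be Normal or have mean zero.

\begin{theorem}\label{thm:limits}
(i) Let $p^0$ be generic. A law $\lambda$ is the limit of some sequence of priors regular at $p^0$ if and only if
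\begin{equation}\label{eq:mixture}
\lambda=\int\No\{V(Q)u,\,V(Q)\}\,\omega(dQ)
\end{equation}
for a vector $u\in\R^J$ and a probability measure $\omega$ on $\cQ(p^0)$.

(ii) For a fixed prior $\nu$, let $f$ be the density of the absolutely continuous part of the law of $\mu$. At almost every $p^0$ with $f(p^0)>0$, the prior is regular with $u=0$ and $\omega=\nu(\cdot\mid\mu=p^0)$.
\end{theorem}

\begin{corollary}\label{cor:one}
Suppose that the priors are regular at a generic $p^0$, and that $\lambda$ has mean zero. Then for every $l$, with at most one exception, there are tables $D_N$ with margins $p^0+O(1/N)$ such that
\[
\lim_{N\to\infty}P_{D_N}(\tau_l>U_l)>\alpha\qquad\text{for every }\alpha\in(0,1/2).
\]
The equal-tailed credible intervals for these effects likewise under-cover at every level.
\end{corollary}

By Theorem~\ref{thm:limits}(ii), this applies to every fixed prior with a positive density for the arm risks, whatever its model for the association.

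\subsection{A lower bound for arbitrary priors}

We now drop both regularity and centering. Two lemmas drive the argument. The first concerns a bet $\xi$ that the posterior regards as fair or favorable. If the bet loses under every parameter value near a set, then the prior must nearly exclude that set.

\begin{lemma}\label{lem:bet}
Let $(\theta,X,\xi)$ be jointly distributed with $\E(\xi\mid X)\ge0$, and let $d=d(\theta)\ge0$ and $\hat d=\hat d(X)\ge0$. Suppose that, for positive constants $C$, $\delta$ and $r$,
\[
\E(\xi^2\mid\theta)\le C,\qquad \E\big(e^{\sqrt N|\hat d-d|}\mid\theta\big)\le C\qquad\text{for all }\theta,
\]
and that $\E(\xi\mid\theta)\le-\delta$ whenever $d\le r$. Then, with $\kappa=\min\{1/4,\delta/(8C)\}$,
\[
\Pr(d=0)\le(1+2\sqrt C/\delta)\,e^{-\kappa r\sqrt N}.
\]
\end{lemma}

The second lemma is a local limit theorem. It allows us to compare the probabilities of an arbitrary event under different tables.

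\begin{lemma}\label{lem:local}
Let $p_N$ converge to a generic point. Suppose that $Q_{D_N}\to Q$ and $\sqrt N\{p(D_N)-p_N\}\to t$. For $A\subset\mathbb Z^J$ let
\[
\tilde A=\big\{z\in\R^J:\big(\lfloor n_j(p_{Nj}+z_j/\sqrt N)\rfloor\big)_{j\le J}\in A\big\}.
\]
Then $\sup_A|P_{D_N}(X\in A)-\No(t,V(Q))(\tilde A)|\to0$.
\end{lemma}

Fix a set $\cL$ of $L$ effects and an open set $G$ of margins. Write $\max_G$ for the maximum over $l\in\cL$ and over tables with $p(D)\in G$. We consider three senses in which a posterior might agree with Neymanian inference on $G$.
\begin{itemize}
\item[(V)] The posterior variance is conservative: for every $\eta>0$,
\[
\max\nolimits_G P_D\{\Var(\tau_l\mid X)<(1-\eta)\Var_D(\hat\tau_l)\}\to0 .
\]
\item[(W)] At a given level $\alpha$, the credible limit reaches the Wald limit based on the true variance: for every $\eta>0$,
\[
\max\nolimits_G P_D\{U_l<\hat\tau_l+(z_\alpha-\eta)\Var_D(\hat\tau_l)^{1/2}\}\to0 .
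\]
\item[(C)] For given $\alpha$ and $\varepsilon\in(0,1)$, the error rate is inflated by less than the factor $L$:
\[
\limsup_{N\to\infty}\ \max\nolimits_G P_D(\tau_l>U_l)\le(1-\varepsilon)L\alpha .
\]
\end{itemize}
For $L\ge2$, nominal coverage implies (C) with $\varepsilon=1/2$.

\begin{theorem}\label{thm:main}
Let $L\ge2$, and let $\cC\subset G$ be a compact set of generic margins. Suppose that a sequence of priors satisfies (V), or (W) for some $\alpha\in(0,1/2)$, or (C) for some $\alpha\le\alpha_0$. Then
\[
\Pi_N(p\in\cC)\le e^{-c\sqrt N}\qquad\text{for all large }N .
\]
Here $\alpha_0>0$ depends only on the design, $\cL$, $\cC$, $G$ and $\varepsilon$. The constant $c>0$ depends only on these and $\alpha$. Neither depends on the priors.
\end{theorem}

Thus a Bayesian can be valid for two effects only where she was almost certain that the truth does not lie. In particular, all three conditions fail (the last for $\alpha\le\alpha_0$) for every fixed prior, singular or not, under which $\mu$ lies in the interior of $\cC$ with positive probability.

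\subsection{Priors that attain the bounds}\label{sec:construct}

\begin{theorem}\label{thm:attain}
Let $G$ be an open set with compact closure in $(0,1)^J$.

(i) Consider the fixed prior under which $\mu$ is uniform and $Q=Q_k^*(\mu)$, with $k$ drawn independently and uniformly from $\cL$. If the closure of $G$ is generic, then for every $\alpha\in(0,1/2)$
\[
\limsup_{N\to\infty}\ \max\nolimits_G P_D(\tau_l>U_l)\le L\alpha .
\]

(ii) For each $\alpha\in(0,1/2)$, there are hierarchical priors that satisfy (V), (W) and $\limsup\max_G P_D(\tau_l>U_l)\le\alpha$ for all $J-1$ effects. For a constant $C$, they give every nonempty open subset of $G$ probability at least $e^{-C\sqrt N}$ for large $N$.

(iii) Let $a_N\to\infty$, however slowly. There are hierarchical priors that give every nonempty open subset of $(0,1)^J$ probability at least $e^{-a_N\sqrt N}$ for large $N$, and have the following property. Whenever $\hat p\to p^0\in(0,1)^J$, the posterior law of $\sqrt N(\tau_l-\hat\tau_l)$ converges to $\No(0,\bar v_l(p^0))$ for every $l$.
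\end{theorem}

With $L=1$, part (i) gives a fixed prior that is valid for a single effect. For $L\ge2$, take $G$ as in part (i) and $\cC$ with nonempty interior. Combining part (i) with Theorem~\ref{thm:main} gives the exact price of serving $L$ effects:
\[
\lim_{\alpha\to0}\ \frac1\alpha\ \inf_{(\Pi_N)}\ \limsup_{N\to\infty}\ \max\nolimits_G P_D(\tau_l>U_l)=L,
\]
where the infimum is over all sequences of priors with $\log\Pi_N(p\in\cC)=o(\sqrt N)$. The factor is three for a complete $2^2$ analysis, although no simultaneous statement is being made.

The priors in parts (ii) and (iii) exploit the term $V(Q)u$ in \eqref{eq:mixture}. When $u\ne0$, uncertainty about the association moves the \emph{location} of the posterior, and so adds variance. Fix a small $\eta>0$ and a large $b$, and write
\[
\sigma_j^2=\mu_j(1-\mu_j),\qquad w_j=\frac{\pi_j}{(1-\pi_j)\sigma_j^2},\qquad v^0(\mu)=\sum_j\sigma_j^2\Big(\frac1{\pi_j}-1\Big).
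\]
Here $v^0$ is the value of every $v_l$ under independence, so $v^0\le\bar v_l$. The prior is drawn in three steps.
\begin{enumerate}
\item Draw $\mu\in[\eta,1-\eta]^J$ with density proportional to
\[
\prod_j\Big(\frac{\mu_j}{1-\mu_j}\Big)^{b\sqrt N\pi_j/(1-\pi_j)}.
\]
\item Draw independent standard Normal variables $S_l$, truncated to $[-\sqrt b,\sqrt b]$, and set
\[
\zeta=\frac1J\sum_{l=1}^{J-1}\{\bar v_l(\mu)-v^0(\mu)+\eta\}^{1/2}S_lh_l .
\]
Solve $(J-2)x_j+\sum_kx_k=-w_j\zeta_j$ for $x$. Put $R_{jk}=(x_j+x_k)/(w_jw_k)$ for $j\ne k$, and $R_{jj}=0$.
\item Using the representation of \cite{Bahadur1961}, set
\begin{equation}\label{eq:bahadur}
Q(y)=\prod_j\mu_j^{y_j}(1-\mu_j)^{1-y_j}\Big\{1+\frac1b\sum_{j<k}R_{jk}\frac{(y_j-\mu_j)(y_k-\mu_k)}{\sigma_j^2\sigma_k^2}\Big\}.
\end{equation}
\end{enumerate}
This prior shifts the posterior of every arm risk by $b/\sqrt N$. Corollary~\ref{cor:one} shows that a regular posterior cannot be valid for two effects without some shift of this order.

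\subsection{General outcomes}

The obstruction is not caused by discreteness. Let $K=2$, and let the outcomes take arbitrary values in $[0,1]$. The margins are now four distributions $F=(F_1,\dots,F_4)$, with distance $\sum_j\int|F_j-F_j'|$ between distribution functions. Condition (V) refers to the populations whose empirical margins lie in $G$. A hierarchical prior is given by any law $\nu_N$ on the distributions on $[0,1]^4$.

\begin{theorem}\label{thm:general}
Suppose that no two of $F_1^0,\dots,F_4^0$ are translates of each other. If hierarchical priors satisfy (V) for two effects on a neighborhood $G$ of $F^0$, then there are a neighborhood $G_0$ of $F^0$ and a constant $c>0$ such that $\nu_N(F\in G_0)\le e^{-c\sqrt N}$ for all large $N$.
\end{theorem}

This rules out every fixed prior of full support, such as a Dirichlet process whose base measure has full support.

\section{Numerical and empirical examples}\label{sec:examples}

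The numbers in this section are large-sample limits, not simulation results. When $u=0$ in \eqref{eq:mixture}, the proof of Corollary~\ref{cor:one} shows that the worst-case limiting error rate in each tail is
\begin{equation}\label{eq:error}
\bar\Phi\big\{q_l/\bar v_l(p^0)^{1/2}\big\},\qquad\text{where}\quad\int\bar\Phi\big\{q_l/v_l(Q)^{1/2}\big\}\,\omega(dQ)=\alpha .
\end{equation}

\subsection{Unavoidable under-coverage at the 95\% level}

Consider a balanced $2^2$ design. At $p=(1/2,1/2,0,0)$ we have $\bar v_1=\bar v_2=2$. For every $Q\in\cQ(p)$, the ratios $r_l=v_l(Q)/\bar v_l$ lie in $[1/2,1]$ and satisfy $r_1+r_2=3/2$. The function $r\mapsto\bar\Phi(\sqrt{3/r})$ is convex on $(0,1]$, so
\[
\bar\Phi(\sqrt{3/r_1})+\bar\Phi(\sqrt{3/r_2})\le\bar\Phi(\sqrt3)+\bar\Phi(\sqrt6)<0.049 .
\]
By compactness, the left side stays below $0.05$ for all $Q$ with margins near this point. At any such generic margins, \eqref{eq:error} with $\alpha=0.025$ forces $q_l<(3\bar v_l)^{1/2}$ for one of the two main effects, whatever $\omega$ is. The 95\% interval for that effect has worst-case coverage below $1-2\bar\Phi(\sqrt3)<0.917$.

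The independence prior has $r_l\ge3/4$ everywhere, and so guarantees coverage $0.910$. No model for the association can therefore improve this guarantee by as much as one percentage point while keeping the posterior regular and centered.

\subsection{A study on smoking cessation}

The $2^2$ trial of \cite{Ahluwalia2006}, re-analyzed by \cite{Lu2019a,Lu2019c}, had arm sizes $(189,188,189,189)$, with $(13,29,19,34)$ participants abstaining from smoking. We take the observed proportions as $p^0$. Table~\ref{tab:smoke} compares imputation under independence with comonotone imputation, in which $y_j=1\{S\le\mu_j\}$ for a single uniform variable $S$. The latter is the most conservative choice in a two-arm trial. Here it is valid for exactly one effect. By Lemma~\ref{lem:gap}, under any association the variance deficits of the two main effects sum to at least $2|p_3^0-p_2^0|=0.107$.

\begin{table}[htbp]
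\centering
\caption{Limiting posterior variances of $\sqrt N\tau_l$, and worst-case coverage of 95\% credible intervals, at the margins of the smoking cessation trial.}\label{tab:smoke}
\medskip
\begin{tabular}{lccccc}
\hline
& Sharp bound & \multicolumn{2}{c}{Independence} & \multicolumn{2}{c}{Comonotone}\\
Effect & $\bar v_l$ & variance & coverage & variance & coverage\\
\hline
Nicotine gum & 1.676 & 1.298 & 0.915 & 1.676 & 0.950\\
Counseling & 1.593 & 1.298 & 0.923 & 1.485 & 0.942\\
Interaction & 1.724 & 1.298 & 0.911 & 1.673 & 0.946\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

The sharp Neymanian analysis of a factorial design guards each effect against a different least favorable table. A posterior has to divide its probability among these tables. We showed that it can compensate only through a prior whose log probabilities vary on the scale $\sqrt N$, and that this scale suffices. In practice, an analyst who wants valid intervals by imputation can use $Q_l^*(\mu)$ separately for each effect $l$, accepting that the intervals do not come from one posterior. These are also the associations that a sensitivity analysis should include.

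Several questions remain. First, the coverage part of Theorem~\ref{thm:main} needs $\alpha\le\alpha_0$, and we have not evaluated $\alpha_0$. At a conventional level, our lower bounds cover regular centered posteriors and conditions (V) and (W), but not the bare coverage of every prior. Second, we have found the order of the exponent but not its constant. Third, covariates give priors that are only conditionally exchangeable, and they require a separate analysis.

\appendix
\section{Proofs of lemmas, theorems and corollaries}\label{sec:proofs}

We repeatedly use that $V(Q)$ is positive definite when $Q$ has generic margins. To see this, let $\sigma_j^2=p_j(1-p_j)$. The Cauchy--Schwarz inequality gives
\[
x^\top\Sigma(Q)x\le\Big(\sum_j|x_j|\sigma_j\Big)^2\le\sum_jx_j^2\sigma_j^2/\pi_j .
\]
Equality throughout with $x\ne0$ requires all $x_j\ne0$ and all correlations equal to $\pm1$. Each $y_j$ then equals $y_1$ or $1-y_1$, so the $\sigma_j$ are all equal, contrary to genericity.

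\subsection{The lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The integer variables $A_\pm=a_\pm^\top y$ involve disjoint sets of arms. Since $h_l^\top y=A_++A_-$ and $h_k^\top y=A_+-A_-$,
\[
\Var(h_l^\top y)+\Var(h_k^\top y)=2\Var(A_+)+2\Var(A_-)\ge2g(s)+2g(t),
\]
where $s=a_+^\top p$ and $t=a_-^\top p$. Equality is attained by applying the circle construction to each set of arms separately. By \eqref{eq:bound}, the required minimum is
\[
2g(s)+2g(t)-g(s+t)-g(s-t).
\]
Because $g$ is even with period one, we may replace $s,t$ by $\langle s\rangle,\langle t\rangle$ and assume $0\le t\le s\le1/2$. All four arguments then lie in $[0,1]$, where $g(x)=x-x^2$, and the expression equals $2t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Let $Z=\sqrt N|\hat d-d|$. Since $\kappa\le1/4$,
\[
|e^{-\kappa\sqrt N(\hat d-d)}-1|\le\kappa Ze^{\kappa Z}\le4\kappa e^{Z/2}.
\]
The Cauchy--Schwarz inequality and $4\kappa C\le\delta/2$ give
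\[
\E\big(\xi e^{-\kappa\sqrt N\hat d}\mid\theta\big)\le e^{-\kappa\sqrt Nd}\{\E(\xi\mid\theta)+\delta/2\}.
\]
The left side has nonnegative mean, because $\hat d$ is a function of $X$. The right side is at most $-\delta/2$ if $d=0$, is negative if $0<d\le r$, and is at most $(\sqrt C+\delta/2)e^{-\kappa r\sqrt N}$ otherwise. Taking means completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We first show that, uniformly in $x\in\mathbb Z^J$ and for each unit vector $e_j$,
\begin{equation}\label{eq:smooth}
|P_{D_N}(X=x+e_j)-P_{D_N}(X=x)|=O(N^{-(J+1)/2}).
\end{equation}
Assign the units independently, with arm probabilities $n_j/N$. Let $T_{j,s}$ count the units in arm $j$ with observed outcome $s$. Complete randomization is obtained by conditioning on the arm sizes being $(n_j)$. By Stirling's formula, this event has probability of order $N^{-(J-1)/2}$.

Form a graph on the $2J$ cells $(j,s)$ by joining $(j,y_j)$ to $(k,y_k)$ whenever $j\ne k$ and $Q(y)>0$. Every cell belongs to some such $y$, so every component has at least $J$ cells. If the graph were disconnected, $Q$ would be supported on two complementary vectors, and its margins would not be generic. So the graph has a spanning tree.

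For each of the $2J-1$ tree edges, reserve a group of order $N$ units of a type $y$ that generates the edge. Take the groups disjoint. Call a reserved unit \emph{free} if it falls in one of the two cells of its edge. Outside an event of exponentially small probability, each group has order $N$ free units. Condition on the set of free units and on the assignments of all other units. Then
\[
T=T_0+\sum_eB_e\Delta_e,
\]
where $T_0$ is fixed and $\Delta_e$ is the difference between the indicator vectors of the two ends of edge $e$. The $B_e$ are independent Binomial variables with variances of order $N$.

The $\Delta_e$ are linearly independent, so each nonzero point probability of $T$ is a product of $2J-1$ Binomial probabilities. Moving one count from cell $(j,0)$ to cell $(j,1)$ changes each $B_e$ by at most one, as is seen by following the tree path between these cells. The Binomial probabilities are $O(N^{-1/2})$, and their first differences are $O(N^{-1})$. The point probability of $T$ therefore changes by $O(N^{-J})$. Averaging, and dividing by the probability of the arm sizes, proves \eqref{eq:smooth}.

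Now add an independent uniform variable on $[0,1)$ to each $X_j$, and call the result $X_j'$. Let $\rho_N$ be the density of $Z=\{\sqrt N(X_j'/n_j-p_{Nj})\}_{j\le J}$. By \eqref{eq:smooth},
\[
|\rho_N(z)-\rho_N(z')|\le C(\|z-z'\|+N^{-1/2}).
\]
Also $Z$ converges in law to $\No(t,V(Q))$. Averaging over small balls shows that $\rho_N$ converges pointwise to the density of this law, and Scheff\'e's lemma gives convergence in total variation. Finally, $X\in A$ if and only if $Z\in\tilde A$.
\end{proof}

We need one more lemma, which describes imputation under hierarchical priors.

\begin{lemma}\label{lem:impute}
Consider hierarchical priors, and data with $\hat p\to p^0\in(0,1)^J$. Let $T=\sqrt N(\mu-\hat p)$ and $\Lambda=\Lambda(p^0)$.

(a) If the posterior law of $(Q,T)$ converges to $\omega\otimes\No(\Lambda u,\Lambda)$, then the posterior law of $\sqrt N(p-\hat p)$ converges to \eqref{eq:mixture}.

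(b) Suppose that $\mu$ has prior density proportional to $e^{\sqrt N\psi(\mu)}$ on a closed cube with $p^0$ in its interior, where $\psi$ is continuously differentiable. Suppose also that $Q=Q(\mu,S)$ is continuous in $\mu$, where $S$ is independent of $\mu$, and that neither this map nor the law of $S$ depends on $N$. Then the hypothesis of (a) holds, with $u=\nabla\psi(p^0)$ and $\omega$ the law of $Q(p^0,S)$.
\end{lemma}

\begin{proof}
(a) Given $Q$ and the data, the $Y_i$ are independent. Write $\Sigma=\Sigma(Q)$. A unit in arm $j$ with observed outcome $s$ has conditional mean $\mu+\Sigma e_j(s-\mu_j)/\Sigma_{jj}$, because regression on a binary variable is linear. With $\Lambda_N=\mathrm{diag}(N\Sigma_{jj}/n_j)$, summing over units gives
\[
\sqrt N(p-\hat p)=(I-\Sigma\Lambda_N^{-1})T+Z_N,
\]
where $Z_N$ is a normalized sum of conditionally independent, bounded and centered vectors. Along any convergent sequence of values of $(Q,T)$, the Lindeberg theorem shows that $Z_N$ is asymptotically Normal, with covariance
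\[
\sum_j\pi_j\big(\Sigma-\Sigma e_je_j^\top\Sigma/\Sigma_{jj}\big)=\Sigma-\Sigma\Lambda^{-1}\Sigma .
\]
Hence the limit of $\sqrt N(p-\hat p)$ is Normal given $Q$. Its mean is $(I-\Sigma\Lambda^{-1})\Lambda u=V(Q)u$, and its covariance is
\[
(I-\Sigma\Lambda^{-1})\Lambda(I-\Lambda^{-1}\Sigma)+\Sigma-\Sigma\Lambda^{-1}\Sigma=V(Q).
\]

(b) The likelihood involves only $\mu$, so $S$ keeps its prior law and remains independent of $\mu$. Divided by its maximum, the likelihood is
\[
\ell_N(\mu)=\exp\Big\{-\sum_jn_j\mathrm{KL}(\hat p_j\,\|\,\mu_j)\Big\}.
\]
For fixed $T$ this converges to $\exp(-T^\top\Lambda^{-1}T/2)$, and by Pinsker's inequality it is at most $e^{-c\|T\|^2}$. Moreover, $\sqrt N\{\psi(\mu)-\psi(\hat p)\}$ converges to $u^\top T$ and is $O(\|T\|)$. Dominated convergence completes the proof.
\end{proof}

\subsection{Regular posteriors}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
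\emph{Part (i), sufficiency.} Draw $S\sim\omega$. Obtain $Q(\mu,S)$ from the law $S$ by modifying the coordinates independently. If $\mu_j\ge p_j^0$, change a zero to a one with probability $(\mu_j-p_j^0)/(1-p_j^0)$. Otherwise, change a one to a zero with probability $1-\mu_j/p_j^0$. The resulting law has margins $\mu$, and $Q(p^0,S)=S$. Apply Lemma~\ref{lem:impute} with $\psi(\mu)=u^\top\mu$.

\emph{Part (i), necessity.} Put $\theta=\sqrt N(p-p^0)$ and $z=\sqrt N(\hat p-p^0)$. Let $M_N$ be the joint law of $(\theta,Q_D,z)$ under the prior, divided by the probability that $\|z\|\le1$. The central limit theorem and regularity give the following approximations, in any metric for weak convergence.
\begin{itemize}
\item[(A)] The law of $z-\theta$ given $D$ is within $o(1)$ of $\No(0,V(Q_D))$, uniformly for bounded $\theta$.
\item[(B)] The law of $\theta-z$ given $X$ is within $o(1)$ of $\lambda$, uniformly for bounded $z$.
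\end{itemize}
By (A), $P_D(\|z\|\le1)$ is eventually bounded below for bounded $\theta$. Hence $M_N(\|\theta\|\le R)=O(1)$ for every $R$. By (B), it follows that $M_N(\|z\|\le R)=O(1)$ for every $R$ as well.

Pass to a vaguely convergent subsequence, with limit $M$. The conditional laws in (A) and (B) are tight, so no mass escapes from $\{\|\theta\|\le R\}$ or from $\{\|z\|\le R\}$. Therefore $M$ is nonzero, has locally finite marginals, and is carried by $Q\in\cQ(p^0)$. It also inherits both conditional laws:
\[
z-\theta\mid\theta,Q\ \sim\ \No(0,V(Q)),\qquad\theta-z\mid z\ \sim\ \lambda .
\]

By the first law, the $z$-marginal has a positive density $m$. By the second, the $\theta$-marginal has the positive density $m*\lambda$. Let $\phi_V$ be the density of $\No(0,V)$, and let $k_\theta=\int\phi_{V(Q)}M(dQ\mid\theta)$, which is positive and even. The pair $(\theta,z)$ has density $(m*\lambda)(\theta)k_\theta(\theta-z)$. So $\lambda$ has a positive density, also written $\lambda$, and
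\begin{equation}\label{eq:twoways}
m(\theta-x)\lambda(x)=(m*\lambda)(\theta)\,k_\theta(x)\qquad\text{for almost every }(\theta,x).
\end{equation}
The right side is even in $x$. Thus $m(\theta-x)\lambda(x)=m(\theta+x)\lambda(-x)$ almost everywhere.

This says that almost every translate of the locally finite measure $m(z)\,dz$ is a multiple of that measure. By continuity of translation, every translate is. The multiplier is continuous and multiplicative in the shift, so it is an exponential, and $m(z)\propto e^{u^\top z}$ for some $u$. Fix a $\theta$ for which \eqref{eq:twoways} holds for almost every $x$. Then
\[
\lambda(x)\propto e^{u^\top x}k_\theta(x)=\int\phi_{V(Q)}\{x-V(Q)u\}\,e^{u^\top V(Q)u/2}\,M(dQ\mid\theta),
\]
which has the form \eqref{eq:mixture}.

\emph{Part (ii).} Let $\varphi$ range over a countable dense set of continuous functions of $Q$ that contains the constant one. Define $m_\varphi(A)=\int\varphi(Q)1\{\mu\in A\}\,\nu(dQ)$, and let $c_\varphi=f(p^0)\int\varphi(Q)\,\nu(dQ\mid\mu=p^0)$. By the Lebesgue differentiation theorem, for almost every $p^0$ and all these $\varphi$, the total variation of $m_\varphi-c_\varphi\mathrm{Leb}$ on the ball of radius $r$ about $p^0$ is $o(r^J)$ as $r\to0$. It is then $O(r^J)$ for all $r$.

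Take such a $p^0\in(0,1)^J$ with $f(p^0)>0$, and data with $\hat p=p^0+O(N^{-1/2})$. Then $\ell_N(\mu)\le C\exp(-cN\|\mu-p^0\|^2)$. Integrating this bound over radii gives, for every bounded continuous $\chi$,
\[
\int\chi(T)\ell_N(\mu)\,m_\varphi(d\mu)=c_\varphi\int\chi(T)\ell_N(\mu)\,d\mu+o(N^{-J/2}).
\]
Divide by the same expression with $\varphi=\chi=1$, and evaluate the Lebesgue integrals as in the proof of Lemma~\ref{lem:impute}(b). The posterior law of $(Q,T)$ converges to $\nu(\cdot\mid\mu=p^0)\otimes\No(0,\Lambda)$, and Lemma~\ref{lem:impute}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The mean of \eqref{eq:mixture} is $\{\int V(Q)\,\omega(dQ)\}u$, and this matrix is positive definite. Hence $u=0$. It follows that $\sqrt N(U_l-\hat\tau_l)$ converges to the number $q_l>0$ in \eqref{eq:error}, in probability under any tables with margins $p^0+O(N^{-1/2})$. If $Q_{D_N}\to Q$, the error rate converges to $\bar\Phi\{q_l/v_l(Q)^{1/2}\}$.

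Rounding $NQ_l^*(p^0)$ to integers gives tables that attain the worst case \eqref{eq:error}. That value exceeds $\alpha$ unless $v_l(Q)=\bar v_l(p^0)$ for $\omega$-almost every $Q$. By Lemma~\ref{lem:gap}, this exception occurs for at most one $l$. The lower tail has the same limit, by symmetry of $\lambda$.
\end{proof}

\subsection{Arbitrary priors}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $r>0$ so that the closed $r$-neighborhood $\cC_r$ of $\cC$ consists of generic points of $G$. By Lemma~\ref{lem:gap} and compactness, there are $\gamma>0$ and $\rho\in(0,1)$ such that, for every $p^0\in\cC_r$ and $Q\in\cQ(p^0)$,
\begin{equation}\label{eq:deficit}
v_l(Q)\le\bar v_l(p^0)-\gamma\le\rho^2\bar v_l(p^0)\qquad\text{for all but at most one }l .
\end{equation}
We apply Lemma~\ref{lem:bet} with $\theta=D$, $d=\mathrm{dist}(p,\cC)$ and $\hat d=\mathrm{dist}(\hat p,\cC)$. Hoeffding's inequality gives the exponential moment condition. For each of (V), (W) and (C), we exhibit a bet $\xi$ with nonnegative posterior mean and bounded second moments.

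By a subsequence argument, it then suffices to bound $\limsup\E_{D_N}\xi$ by a fixed negative constant, for tables with $p(D_N)\in\cC_r$ and $Q_{D_N}\to Q\in\cQ(p^0)$. Fix such tables, and write $\bar v_l=\bar v_l(p^0)$.

For $t\in\R^J$, let $D_N^{l,t}$ be obtained by rounding $NQ_l^*\{p(D_N)+t/\sqrt N\}$ to nonnegative integers with sum $N$. Its margins are $p(D_N)+t/\sqrt N+O(1/N)$, which eventually lie in $G$. By Lemma~\ref{lem:local}, events for $X$ whose probability vanishes under $D_N^{l,0}$ also have vanishing probability under $D_N$.

\emph{Condition (V).} Let $s_l=\min\{N\Var(\tau_l\mid X),\bar v_l(\hat p)\}$, which is bounded, and let
\begin{equation}\label{eq:varbet}
\xi=\sum_{l\in\cL}\{N(\tau_l-\hat\tau_l)^2-s_l\}.
\end{equation}
Its posterior mean is nonnegative, and its second moment is bounded by Hoeffding's inequality. By (V), $s_l\to\bar v_l$ in probability under $D_N^{l,0}$, and hence under $D_N$. Therefore
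\[
\E_{D_N}\xi\to\sum_{l\in\cL}\{v_l(Q)-\bar v_l\}\le-\gamma .
\]

\emph{Condition (W).} Let $\xi=\sum_{l\in\cL}(1\{\tau_l\ge U_l\}-\alpha)$. By (W), $\sqrt N(U_l-\hat\tau_l)\ge z_\alpha\bar v_l^{1/2}-o_P(1)$ under $D_N^{l,0}$, and hence under $D_N$. The central limit theorem and \eqref{eq:deficit} give
\[
\limsup\E_{D_N}\xi\le\sum_{l\in\cL}\Big[\bar\Phi\big\{z_\alpha(\bar v_l/v_l(Q))^{1/2}\big\}-\alpha\Big]\le\bar\Phi(z_\alpha/\rho)-\alpha<0 .
\]

\emph{Condition (C).} Put $\beta=(1-\varepsilon)L\alpha$ and $\delta=\varepsilon/4$. The matrices $V(Q')$, for $Q'$ with margins in $\cC_r$, form a compact set of positive definite matrices. The corresponding centered Normal laws are tight, and their density ratios are bounded on each ball. So we can choose $M>0$, independently of $\alpha$, such that $\bar\Phi(M)\le\delta/2$ and
\begin{equation}\label{eq:transfer}
\No(0,V')(A)\le2\bar\Phi(M)\quad\Longrightarrow\quad\No(0,V)(A)\le\delta/2
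\end{equation}
for all $V,V'$ in this set and all Borel sets $A$.

Let $z_*=z_\beta-2M-2$. As $\alpha\to0$ we have $z_*\sim\{2\log(1/\alpha)\}^{1/2}$, so $\bar\Phi(z_*/\rho)=o(\alpha)$. Choose $\alpha_0$ such that, for all $\alpha\le\alpha_0$,
\[
\beta<1/2,\qquad z_*>0,\qquad\bar\Phi(z_*/\rho)\le\delta\alpha .
\]
Define
\[
B_l=\big\{\sqrt N(U_l-\hat\tau_l)\ge z_*\bar v_l(\hat p)^{1/2}\big\},\qquad
\xi=\sum_{l\in\cL}1_{B_l}\big(1\{\tau_l\ge U_l\}-\alpha\big).
\]
Since $B_l$ depends only on $X$, the posterior mean of $\xi$ is nonnegative. We bound its randomization mean in three steps.

First, we claim that
\begin{equation}\label{eq:ties}
\limsup P_{D_N}(\tau_l\ge U_l)\le\beta .
\end{equation}
Change one potential outcome in $D_N$ from zero to one, in an arm with $h_{lj}=1$. This raises $\tau_l$ by $1/N$. For the new table, the event $\{U_l\le\tau_l(D_N)\}$ is a coverage error, so it has probability at most $\beta+o(1)$. By Lemma~\ref{lem:local}, its probabilities under the two tables differ by $o(1)$.

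Second, we claim that
\begin{equation}\label{eq:wide}
\liminf P_{D_N}(B_l)\ge1-\delta .
\end{equation}
Let $V^*=V\{Q_l^*(p^0)\}$, $\sigma=\bar v_l^{1/2}$, $s=z_\beta-M$ and $t=sV^*h_l/\sigma$. Then $h_l^\top t=s\sigma$ and $t^\top(V^*)^{-1}t=s^2$. Let $A_N$ be the set of values of $X$ for which
\[
\sqrt N\{U_l-\tau_l(D_N)\}<(s-1)\sigma .
\]
For large $N$, these data produce a coverage error for the table $D_N^{l,t}$. Lemma~\ref{lem:local}, with $p_N=p(D_N)$, gives $\limsup\No(t,V^*)(\tilde A_N)\le\beta$. By the Neyman--Pearson lemma,
\[
\limsup\No(0,V^*)(\tilde A_N)\le\bar\Phi(z_\beta-s)=\bar\Phi(M).
\]
Now \eqref{eq:transfer} and Lemma~\ref{lem:local} yield $\limsup P_{D_N}(X\in A_N)\le\delta/2$. Because $v_l(Q)\le\sigma^2$, we also have $\limsup P_{D_N}\{\sqrt N(\hat\tau_l-\tau_l)>M\sigma\}\le\delta/2$. Outside these two events,
\[
\sqrt N(U_l-\hat\tau_l)\ge(s-1-M)\sigma=(z_*+1)\sigma .
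\]
Since $\bar v_l(\hat p)\to\sigma^2$ in probability, \eqref{eq:wide} follows.

Third, for every $l$ satisfying the inequalities in \eqref{eq:deficit}, the central limit theorem gives
\[
\limsup P_{D_N}(B_l,\ \tau_l\ge U_l)\le\limsup P_{D_N}\big\{\sqrt N(\tau_l-\hat\tau_l)\ge z_*\bar v_l(\hat p)^{1/2}\big\}\le\bar\Phi(z_*/\rho)\le\delta\alpha .
\]
Use \eqref{eq:ties} for the one possible exception, and \eqref{eq:wide} for all $l$. We obtain
\[
\limsup\E_{D_N}\xi\le\beta+L\delta\alpha-L\alpha(1-\delta)=-\varepsilon L\alpha/2 .
\]

In all three cases Lemma~\ref{lem:bet} applies for large $N$, with constants free of the priors. Decreasing the exponent absorbs its multiplicative constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
For statements uniform over $G$, it suffices to consider tables with $Q_{D_N}\to Q\in\cQ(p^0)$, where $p^0$ is in the closure of $G$.

(i) By Lemma~\ref{lem:impute} with $\psi=0$, $\sqrt N(U_l-\hat\tau_l)$ converges in probability to the number $q_l$ in \eqref{eq:error}. Here $\omega$ gives mass at least $1/L$ to $Q_l^*(p^0)$. Thus $\bar\Phi\{q_l/\bar v_l(p^0)^{1/2}\}\le L\alpha$, and the left side bounds the limiting error rate.

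(ii) Choose $\eta$ so that $(\eta,1-\eta)^J$ contains the closure of $G$, and use the prior of Section~\ref{sec:construct}. The linear system in its second step is nonsingular, because $J>2$. Its solution gives
\[
(Rw)_j=\frac{(J-2)x_j+\sum_kx_k}{w_j}=-\zeta_j .
\]
Since $R/b=O(b^{-1/2})$ uniformly, \eqref{eq:bahadur} is nonnegative for large $b$. It is then a probability distribution with margins $\mu$ and off-diagonal covariances $R_{jk}/b$. Hence $V(Q)=V^0-R/b$, where $V^0=\mathrm{diag}\{\sigma_j^2(1/\pi_j-1)\}$ satisfies $V^0w=\mathbf 1$.

Lemma~\ref{lem:impute} applies with $\psi(\mu)=b\sum_j\pi_j(1-\pi_j)^{-1}\log\{\mu_j/(1-\mu_j)\}$. Evaluating all quantities at $\mu=p^0$, we get $u=bw$ and
\[
V(Q)u=b\mathbf 1+\zeta .
\]
Because $h_l^\top\mathbf 1=0$, the posterior law of $\sqrt N(\tau_l-\hat\tau_l)$ converges to the mixture over $S$ of
\[
\No\Big[\{\bar v_l(p^0)-v^0(p^0)+\eta\}^{1/2}S_l,\ \ v^0(p^0)-h_l^\top Rh_l/b\Big].
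\]
As $b\to\infty$, the distribution function and variance of this mixture converge to those of $\No(0,\bar v_l(p^0)+\eta)$, uniformly over $p^0\in[\eta,1-\eta]^J$. Fix $b$ so large that, throughout this cube, the variance exceeds $\bar v_l(p^0)$ and the upper $\alpha$ quantile exceeds $z_\alpha\bar v_l(p^0)^{1/2}$. Condition (W) and nominal coverage follow. So does (V), because variance is lower semicontinuous under weak convergence.

On the cube, the prior density of $\mu$ is at least $e^{-C_0\sqrt N}$, where $C_0=\max\psi-\min\psi$. Also $p-\mu\to0$ in probability, uniformly in $Q$. This proves the mass bound with $C=C_0+1$.

(iii) Let $\eta_k\downarrow0$, with $\eta_1<1/4$. Choose $b_k$ so that the mixtures above are within Kolmogorov distance $1/k$ of $\No(0,\bar v_l+\eta_k)$, uniformly on $[\eta_k,1-\eta_k]^J$. These mixtures have continuous distribution functions and vary continuously with $p^0$. Therefore, by Lemma~\ref{lem:impute} and compactness, there are increasing integers $N_k$ with the following property. For $N\ge N_k$ and $\hat p\in[2\eta_k,1-2\eta_k]^J$, the posterior under the $k$th prior is within distance $2/k$ of $\No(0,\bar v_l(\hat p)+\eta_k)$, for all $l$.

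Increase $N_k$, if necessary, so that the constant $C_0$ of the $k$th prior is at most $a_N/2$ for all $N\ge N_k$. Using the $k$th prior for $N_k\le N<N_{k+1}$ gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For a distribution $Q$ on $[0,1]^4$ with margins $F$, let
\[
v_l(Q)=\sum_j\Var(F_j)/\pi_j-\Var_Q(h_l^\top y).
\]
Let $\bar v_l(F)$ be its maximum given $F$. For the two effects $l$ and $k$, let $\Gamma(F)$ be the minimum of $\bar v_l(F)-v_l(Q)+\bar v_k(F)-v_k(Q)$ given $F$. These extrema are attained, by weak compactness. They are Lipschitz in $F$, because optimal transport of each coordinate turns a vector $y$ with margins $F$ into a vector $y'$ with margins $F'$ and $\sum_j\E|y_j-y_j'|=\sum_j\int|F_j-F_j'|$.

We show that $\Gamma(F^0)>0$. Otherwise one $Q$ minimizes both $\Var(A_++A_-)$ and $\Var(A_+-A_-)$, where $A_\pm=a_\pm^\top y$. These two variables involve disjoint pairs of arms. Keeping the joint law within each pair, we can couple $A_+$ and $A_-$ in any way without changing the margins. Their covariance under $Q$ is thus both the smallest and the largest possible. If neither variable is constant, the comonotone coupling has positive covariance and the independent coupling has covariance zero, a contradiction. So one of them is constant. Each is a difference of two potential outcomes, so two margins are translates, contrary to assumption.

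Choose $r>0$ such that the closed ball of radius $2r$ about $F^0$ lies in the interior of $G$, and $\Gamma\ge\gamma>0$ on that ball. Let $G_0$ be the closed ball of radius $r$, and let $\hat F$ be the empirical distributions of the observed outcomes in the four arms. We apply Lemma~\ref{lem:bet} with $\theta=Q$, with $X$ the full data, and with $d$ and $\hat d$ the distances from $F$ and $\hat F$ to $G_0$. The Dvoretzky--Kiefer--Wolfowitz inequality gives the exponential moment condition. We use the bet \eqref{eq:varbet} for the two effects, with $\bar v_l(\hat F)$ in place of $\bar v_l(\hat p)$.

Let $Q_N$ have margins $F_N$ with $d\le r$, and let $Q_N^*$ maximize $v_l$ given $F_N$. Draw a population independently from $Q_N^*$. With probability tending to one its empirical margins lie in $G$, and $N$ times its randomization variance is $\bar v_l(F_N)+o_P(1)$. By (V), $s_l-\bar v_l(F_N)\to0$ in probability. The observed data have the same law under $Q_N$ as under $Q_N^*$, so this convergence also holds under $Q_N$. The same argument applies to effect $k$.

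Finally, under $Q_N$ the mean of $N(\tau_l-\hat\tau_l)^2$ is $v_l(Q_N)+o(1)$, and likewise for $k$. Hence $\limsup\E(\xi\mid Q_N)\le-\gamma$, and Lemma~\ref{lem:bet} completes the proof.
\end{proof}

\end{document}
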